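\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{Certification Cost from One Likelihood Envelope:\\
A Short Proof of the Finite-World Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that pays for its experiments should stop once some decision is safe, even if it cannot yet tell which
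world it is in. For a finite set of known worlds, \citet{wang2026} proved that certifying an $\varepsilon$-good
decision at confidence $1-\delta$ costs $(\cT+o(1))\log(1/\delta)$, with an explicit constant $\cT$ attained by a
learner called FaceTS. We give a shorter proof of the whole theorem, under the same assumptions and for the same
learner. It rests on one estimate: at all times, each log-likelihood ratio equals its accumulated divergence up to a
factor $1\pm\eta$ and an additive random constant with an exponential tail. One side of this envelope and Jensen's
inequality give the lower bound. The other side bounds the cost of FaceTS path by path, including the paths on which
its initial estimate is wrong. The proof also sharpens both remainders to $O(\sqrt{\log(1/\delta)})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A sequential test is easiest to analyze when each world has one right answer. The worlds to be ruled out are then
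known in advance, and one data-processing inequality prices each of them. Approximate decisions lose this property.
Two treatments may both be nearly best, or two controllers may both meet a specification, and a learner can wait to
see which one the data happen to support. The worlds it must rule out then depend on the data.

\citet{wang2026} studies this problem with priced experiments, randomized decisions, and worlds that may be
indistinguishable. The main general theorem of that paper, the \emph{finite-world certification cost} theorem of its
Section~4.3, says when certification is free, when it is impossible, and what it costs in between. Its proof runs
three separate deviation arguments: one for the lower bound, one for the stopping time of the matching learner, and
one for that learner's pilot estimate. We show that one estimate does all three jobs. The results of the same paper
on hidden-event parities and deep RL are separate from this theorem, and we do not treat them.

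\paragraph{Margins and envelopes.}
Score a decision by the smallest log-likelihood ratio of the truth against a world where that decision fails, and
call the best score the \emph{margin}. A sound learner needs a margin of about $\log(1/\delta)$ when it stops, and
FaceTS has stopped once the margin reaches about that level. The margin is monotone in the log-likelihood ratios and
commutes with increasing affine maps. Affine bounds on the ratios, valid at all times, therefore pass directly to the
margin, whatever decision and stopping time the data select.

\paragraph{Contributions.}
\begin{enumerate}
\item \emph{One lemma for both directions} (\S\ref{sec:envelope}). We derive the lower and upper bounds from a single
envelope, proved from Ville's inequality and the exponential series. They need no truncation horizon, least-favorable
prior, Wald identity, or separate concentration bound for the pilot.
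\item \emph{Sharper remainders} (\S\ref{sec:cost}). We obtain a lower bound on the expected charge at every
confidence level, and a remainder of order $\sqrt{\log(1/\delta)}$ for the unmodified FaceTS.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:related} attributes the ingredients. Section~\ref{sec:model} states the theorem,
Section~\ref{sec:envelope} introduces the margin and the envelope, and Section~\ref{sec:discussion} compares the two
proofs. Appendix~\ref{app:proofs} contains the complete argument, which uses no result of \citet{wang2026}.

\section{Related work}\label{sec:related}

\paragraph{Sequential design with one right answer.}
The max--min information rate is due to \citet{chernoff1959}, the use of a pilot sample to fix the design to
\citet{kiefer1963}, and a version with unequal prices to \citet{nitinawarat2015}. With a unique answer, data
processing gives a very short lower bound \citep{garivier2016}. For finitely many possibly indistinguishable worlds,
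each with one correct label, \citet{huang2026} pairs that bound with a three-stage policy whose remainder is
$O(\sqrt{\log(1/\delta)})$, and shows that this order can be unavoidable. The data-processing bound is not sharp when
answers overlap \citep{garivier2021,degenne2019}, so it does not give the theorem considered here.

\paragraph{Several right answers.}
\citet{garivier2021} bound the probability of stopping before a fixed horizon by splitting on the size of a
likelihood ratio. \citet{degenne2019} handle arbitrary sampling rules through a least-favorable prior obtained from a
minimax theorem, and attain their bound with Sticky Track-and-Stop. \citet{poiani2025} analyze that algorithm at finite
confidence. The proof of \citet{wang2026} needs no prior, but keeps the horizon and the split, and sums tail
probabilities for the upper bound. The short Gaussian argument of \citet[Appendix~D]{sun2026}, which involves no
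choice of experiment, has the same structure. We use the margin in place of these steps. It is the parallel
likelihood-ratio statistic of \citet{garivier2021}, evaluated at the true world instead of the most likely one.

\paragraph{Lower bounds by Jensen's inequality.}
The closest antecedent of our lower bound is \citet{hoeffding1960}. To bound the sample size of a two-decision test
at a third parameter value, he applies Jensen's inequality to the larger of two stopped log-likelihood ratios and
controls their fluctuation by a second moment. \citet{simons1967} gives lower bounds for several hypotheses. Our
Jensen step is Hoeffding's, with the margin in place of the larger of two ratios. The envelope extends it to priced
adaptive experiments.

\paragraph{Concentration of likelihood ratios.}
The envelope is a Bernstein-type line-crossing bound of a standard kind \citep{freedman1975,howard2020}. It uses the
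known fact that the fluctuations of a bounded log-likelihood ratio are controlled by its mean
\citep{birge1998,foster2021}. \citet{dong2023} obtain related control from R\'enyi divergences of order near one. We
claim no novelty for these tools. Our contribution is the reduction of the whole cost theorem to one such bound.

\section{Certified decisions in finitely many worlds}\label{sec:model}

The model, the learner, and the first-order statements in this section are those of \citet{wang2026}.

\subsection{Worlds, experiments, and learners}

There is a set $\Theta$ of $K\ge2$ worlds and a finite menu $\cE$ of experiments. In world $\nu$, running $e$ returns
a transcript $Y$ with a known law $P^e_\nu$ on a finite set, independently of the past. For each $e$ these laws have a
common support, on which all probabilities are at least $p_{\min}\in(0,1)$. The run costs $k_e(Y)\in[c_0,\bar c]$,
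where $c_0>0$. We write $\nu\sim\theta$ if $P^e_\nu=P^e_\theta$ for all $e$, and $[\theta]$ for the resulting class.

Let $\theta$ be the true world, and let $\Prb$ and $\E$ without subscripts refer to it. A \emph{design}
$w\in\Delta(\cE)$ has a divergence vector $D_w\in\R_{\ge0}^\Theta$ and a mean price $k_w$,
\[
D_w(\lambda)=\sum_ew_e\KL(P^e_\theta\Vert P^e_\lambda),\qquad
k_w=\sum_ew_e\bar k_\theta(e),\qquad \bar k_\theta(e)=\E_{Y\sim P^e_\theta}k_e(Y).
\]
The uniform design is denoted by $u$.

A \emph{learner} has a random seed $\xi$ whose law is the same in all worlds. With
$\cF_n=\sigma(\xi,e_1,Y_1,\dots,e_n,Y_n)$, it draws experiment $e_i$ from an $\cF_{i-1}$-measurable design $w_i$. It
stops at a stopping time $\tau\le\infty$ and pays $C=\sum_{i\le\tau}k_{e_i}(Y_i)$. If $\tau<\infty$ it returns an
$\cF_\tau$-measurable decision $\hat x$ in $X$, the simplex of mixtures of finitely many policies. Each world has a
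known affine regret function $\Reg_\nu\ge0$ on $X$. The learner is \emph{$(\varepsilon,\delta)$-sound} if
\[
\Prb_\nu\{\tau<\infty,\ \Reg_\nu(\hat x)>\varepsilon\}\le\delta\qquad\text{for all }\nu\in\Theta.
\]
Throughout, $\varepsilon\ge0$, $\delta\in(0,1)$, and $\ell=\log(1/\delta)$. Constants in $O(\cdot)$ do not depend on
$\delta$.

\subsection{The cost theorem}\label{sec:cost}

The \emph{radius} of $S\subseteq\Theta$ is $R(S)=\min_{x\in X}\max_{\nu\in S}\Reg_\nu(x)$, with
$R(\varnothing)=-\infty$. A \emph{face} is a set of radius at most $\varepsilon$, so subsets of faces are faces. Define
\begin{equation}\label{eq:def}
\Gamma^\star=\max_{\text{faces }S\ni\theta}\ \max_{w\in\Delta(\cE)}\ \min_{\lambda\notin S}\frac{D_w(\lambda)}{k_w},
\qquad \cT=\cT_\varepsilon(\theta)=1/\Gamma^\star,
\end{equation}
where $\min\varnothing=\infty$, $\max\varnothing=0$, $1/0=\infty$, and $1/\infty=0$.

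\begin{definition}[FaceTS]\label{def:facets}
Let $L_n(\nu)=\sum_{i\le n}\log P^{e_i}_\nu(Y_i)$, $\beta=\log((K-1)/\delta)$, and
$C_n=\{\nu:\max_vL_n(v)-L_n(\nu)\le\beta\}$.
\begin{enumerate}
\item \emph{Pilot.} Run every experiment $\lceil\sqrt\ell/|\cE|\rceil$ times in rotation, for $n_0$ runs in all. Let
$\tilde\theta$ maximize $L_{n_0}$.
\item \emph{Design.} Let $\tilde w$ attain~\eqref{eq:def} for the world $\tilde\theta$, taking $\tilde w=u$ if that
rate is zero. Draw all later experiments independently from $(1-\alpha)\tilde w+\alpha u$, where
$\alpha=\min\{1/2,1/\ell\}$.
\item \emph{Stopping.} At the first $n\ge0$ for which $C_n$ is a face, during the pilot or after it, return a
decision $\hat x$ attaining $R(C_n)$ and the certificate $\widehat R=R(C_n)$.
\end{enumerate}
\end{definition}

\begin{theorem}[Finite-world certification cost, with remainders]\label{thm:main}
Let $g=(1+\log(2K))/p_{\min}$.
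\begin{enumerate}
\item[(i)] \textup{(Regimes.)} We have $\cT=0$ for $\varepsilon\ge R(\Theta)$, $\cT\in(0,\infty)$ for
$R([\theta])\le\varepsilon<R(\Theta)$, and $\cT=\infty$ for $\varepsilon<R([\theta])$. Equivalent worlds have the same
$\cT$. As a function of $\varepsilon$, it is nonincreasing and piecewise constant, and it can jump only at the radii
$R(S)$, $S\subseteq\Theta$.
\item[(ii)] \textup{(Lower bound.)} For $(\varepsilon,\delta)$-sound learners that stop $\Prb_\theta$-almost surely,
$\liminf_{\delta\downarrow0}\E[C]/\ell\ge\cT$. More precisely, if $\cT>0$, then for every $\delta$, with
$0\cdot\infty=0$,
\begin{equation}\label{eq:lower}
\Gamma^\star\,\E[C]\ \ge\ \ell-(g+1)\sqrt\ell-\log K .
\end{equation}
\item[(iii)] \textup{(Matching learner.)} For every $\delta$ and every true world, FaceTS satisfies
$\widehat R\le\varepsilon$ whenever it stops, and $\Prb\{\tau<\infty,\ \Reg_\theta(\hat x)>\widehat R\}\le\delta$. In
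particular it is $(\varepsilon,\delta)$-sound. If $\cT<\infty$, then
$\E[C]\le\cT\ell+O(\sqrt\ell)$ as $\delta\downarrow0$, and hence $\limsup_{\delta\downarrow0}\E[C]/\ell\le\cT$.
\end{enumerate}
\end{theorem}

As in Wang's proof, a run that never stops issues no certificate and makes no error. Wang supplements part (ii) with
a bound on the probability of stopping cheaply. We recover it as well, without its additive term $\delta$.

\begin{proposition}[Probability of a cheap stop]\label{prop:tail}
Let $0\le t<\cT$, $\rho=1-t\Gamma^\star$, and $a_0=\log(1/p_{\min})$. Every learner in
Theorem~\ref{thm:main}(ii) satisfies
\[
\Prb\Big\{\sum_{i\le\tau}\bar k_\theta(e_i)\le t\ell\Big\}\le
Ke^{-\rho\ell/2}+K\exp\Big(-\frac{\rho^2\ell^2}{32a_0^2(t\ell/c_0+1)}\Big).
\]
\end{proposition}

\section{One envelope for both bounds}\label{sec:envelope}

For the analysis, let the learner keep sampling free of charge after $\tau$. FaceTS keeps its own sampling rule. Define
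the log-likelihood ratios, the accumulated divergences, and the accumulated mean price by
\[
\Lambda_n(\lambda)=L_n(\theta)-L_n(\lambda),\qquad I_n=\sum_{i\le n}D_{w_i},\qquad Q_n=\sum_{i\le n}k_{w_i}.
\]
Charges are nonnegative and $\{\tau\ge i\}\in\cF_{i-1}$, so taking expectations term by term gives
$\E[C]=\E[Q_\tau]$.

\subsection{The margin}

The \emph{margin} of a vector $z\in\R^\Theta$ is
\[
\Phi(z)=\max_{\text{faces }S}\ \min_{\lambda\notin S}z(\lambda).
\]
A face that omits $\theta$ contributes zero to $\Phi(D_w)$, because $D_w\ge0=D_w(\theta)$. Exchanging the two maxima
in~\eqref{eq:def} therefore gives
\begin{equation}\label{eq:rate}
\Gamma^\star=\max_{w}\ \Phi(D_w)/k_w .
\end{equation}
If $\Theta$ is a face, then $\Phi\equiv\infty$. Otherwise $\Phi$ is finite, continuous, and nondecreasing in each
coordinate, and $\Phi(az+b)=a\Phi(z)+b$ for scalars $a\ge0$ and $b$. In that case, applying~\eqref{eq:rate} to the
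average of $w_1,\dots,w_n$ shows that every learner satisfies
\begin{equation}\label{eq:budget}
\Phi(I_n)\le\Gamma^\star Q_n\qquad\text{for all }n\ge0.
\end{equation}

\subsection{The envelope}

\begin{lemma}[Likelihood envelope]\label{lem:envelope}
For every learner and every $\eta\in(0,1)$ there is a random variable $G_\eta\ge0$ such that, coordinatewise and for
all $n\ge0$,
\begin{equation}\label{eq:envelope}
(1-\eta)I_n-G_\eta\ \le\ \Lambda_n\ \le\ (1+\eta)I_n+G_\eta .
\end{equation}
It satisfies $\Prb\{G_\eta\ge x\}\le2Ke^{-\eta p_{\min}x}$ for all $x\ge0$, and $\E[G_\eta]\le g/\eta$.
\end{lemma}

The tail bound does not depend on the learner or on $\delta$. When $\Theta$ is not a face, applying $\Phi$
to~\eqref{eq:envelope} and using~\eqref{eq:budget} gives
\begin{equation}\label{eq:sandwich}
(1-\eta)\Phi(I_n)-G_\eta\ \le\ \Phi(\Lambda_n)\ \le\ (1+\eta)\Gamma^\star Q_n+G_\eta\qquad\text{for all }n\ge0.
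\end{equation}
The right inequality says that margin must be paid for, and it yields Theorem~\ref{thm:main}(ii). The left inequality
says that purchased divergence turns into margin, and it yields Theorem~\ref{thm:main}(iii). The pilot needs no
further estimate, because a wrong pilot forces $G_{1/2}$ to be at least of order $\sqrt\ell$.

\section{Discussion}\label{sec:discussion}

\paragraph{Summary.}
Table~\ref{tab:compare} sets the two proofs side by side. The saving has two sources. The envelope holds at all times
on each path, so it can be evaluated at $\tau$, at $\tau-1$, and at $n_0$ without conditioning. Its error is also
relative to the divergence, so it remains useful after a wrong pilot, when evidence may arrive at a rate as low as
order $1/\ell$. The soundness argument is the standard one, which Wang also uses. The Azuma--Hoeffding inequality
appears here only to reproduce Wang's constants in Proposition~\ref{prop:tail}, on which nothing else depends.

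\begin{table}[ht]
\centering\small
\begin{tabular}{l>{\raggedright\arraybackslash}p{0.43\linewidth}>{\raggedright\arraybackslash}p{0.29\linewidth}}
\toprule
step & \citet{wang2026} & this paper\\
\midrule
lower bound & fixed horizon, maximal Azuma--Hoeffding, change of measure on truncated events, passage from
probability to expectation & change of measure, Jensen, and \eqref{eq:sandwich} at time $\tau$\\
\addlinespace
cost of FaceTS & conditioning on the pilot, summed Hoeffding tails in two cases, Wald's identity &
\eqref{eq:sandwich} at time $\tau-1$\\
\addlinespace
wrong pilot & Bhattacharyya bound & \eqref{eq:envelope} at time $n_0$\\
\addlinespace
stated remainder & $o(\ell)$ & $O(\sqrt\ell)$\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs.}\label{tab:compare}
\end{table}

\paragraph{Future directions.}
Our argument does not identify the coefficient of $\sqrt\ell$. It also uses a union bound over worlds and bounded
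likelihood ratios. An envelope that is uniform over a parametric family would be the first step toward a similar
proof for infinitely many worlds.

\appendix
\section{Proofs for Sections~\ref{sec:model} and~\ref{sec:envelope}}\label{app:proofs}

\noindent\fbox{\parbox{0.97\linewidth}{\small\textbf{Roadmap.}
Appendix~\ref{app:envelope} proves the envelope from Ville's inequality. Appendix~\ref{app:main} reads the regimes
off~\eqref{eq:rate} and the two cost bounds off~\eqref{eq:sandwich}. Appendix~\ref{app:tail} adds the supplementary
probability bound.}}

\subsection{Standard facts}

\emph{Ville's inequality} \citep{ville1939}: a nonnegative supermartingale with $M_0=1$ satisfies
$\Prb\{\sup_nM_n\ge y\}\le1/y$ for all $y>0$.

\emph{Change of measure}: on $\cF_n$ the density of $\Prb_\lambda$ with respect to $\Prb_\theta$ is
$e^{-\Lambda_n(\lambda)}$, since the law of the seed and the sampling probabilities cancel. This process is therefore
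a nonnegative $\Prb_\theta$-martingale started at one. Summing over the events $\{\tau=n\}$ gives
$\Prb_\lambda(A)=\E[\one_Ae^{-\Lambda_\tau(\lambda)}]$ for every $A\in\cF_\tau$ contained in $\{\tau<\infty\}$.

\subsection{Proof of Lemma~\ref{lem:envelope} (likelihood envelope)}\label{app:envelope}

\begin{proof}
Let $\varphi(z)=e^z-1-z=\sum_{j\ge2}z^j/j!$. For $|s|\le1$ and real $z$,
\[
\varphi(sz)\le s^2\varphi(|z|)\le s^2e^{|z|}\varphi(-z).
\]
The first inequality holds term by term. The second is trivial for $z\le0$, and for $z>0$ it follows from
$e^z\varphi(-z)=\sum_{j\ge2}(j-1)z^j/j!$.

Fix $\lambda$ and $i$. Put $Z=\Lambda_i(\lambda)-\Lambda_{i-1}(\lambda)$ and $D=D_{w_i}(\lambda)$, and write $\E'$ for
expectation given $\cF_{i-1}$. Then $\E'Z=D$ and $\E'e^{-Z}=1$, so $\E'\varphi(-Z)=D$. Also $e^{|Z|}\le1/p_{\min}$.
Hence, for $s=\pm\eta p_{\min}$,
\[
\E'e^{sZ}=1+sD+\E'\varphi(sZ)\le1+sD+s^2D/p_{\min}\le\exp(sD+|s|\eta D).
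\]
So for each $\lambda$ and each sign, the process $W_n=\pm(\Lambda_n(\lambda)-I_n(\lambda))-\eta I_n(\lambda)$ makes
$\exp(\eta p_{\min}W_n)$ a supermartingale started at one. Let $G_\eta$ be the supremum of these $2K$ processes over
all $n\ge0$. Then $G_\eta\ge0$ and~\eqref{eq:envelope} holds. Ville's inequality and a union bound give the tail bound,
and $\E[G_\eta]\le\int_0^\infty\min\{1,2Ke^{-\eta p_{\min}x}\}\,dx=g/\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (certification cost)}\label{app:main}

\paragraph{(i) Regimes.}
By~\eqref{eq:rate}, $\Gamma^\star=\infty$ exactly when $\Theta$ is a face. Next, $\Phi(D_w)>0$ exactly when the zero
set of $D_w$ lies in a face. This zero set always contains $[\theta]$, and it equals $[\theta]$ for $w=u$. So
$\Gamma^\star>0$ exactly when $[\theta]$ is a face. Finally, \eqref{eq:rate} involves $\theta$ only through the laws
$P^e_\theta$. It involves $\varepsilon$ only through the family of faces, which grows with $\varepsilon$ and changes
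only at the radii $R(S)$.

\paragraph{(ii) Lower bound.}
There is nothing to prove if $\cT=0$, so suppose $\Theta$ is not a face. Let
$B=\{\lambda:\Reg_\lambda(\hat x)>\varepsilon\}$. Its complement is a face, so $B$ is nonempty and
$\Phi(\Lambda_\tau)\ge\min_{\lambda\in B}\Lambda_\tau(\lambda)$. Change of measure and soundness give
\begin{equation}\label{eq:sound}
\E\,e^{-\Phi(\Lambda_\tau)}\le\sum_{\lambda}\E\big[\one\{\lambda\in B\}e^{-\Lambda_\tau(\lambda)}\big]
=\sum_\lambda\Prb_\lambda\{\tau<\infty,\ \lambda\in B\}\le K\delta .
\end{equation}
By~\eqref{eq:sandwich}, $\Phi(\Lambda_\tau)$ is at most the nonnegative variable
$U=(1+\eta)\Gamma^\star Q_\tau+G_\eta$. Jensen's inequality gives $e^{-\E U}\le\E e^{-U}\le K\delta$, so
\[
\ell-\log K\ \le\ \E U\ \le\ (1+\eta)\Gamma^\star\E[C]+g/\eta .
\]
For $\ell>1$, take $\eta=\ell^{-1/2}$ and use $\ell/(1+\eta)\ge\ell-\sqrt\ell$ to obtain~\eqref{eq:lower}. For
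$\ell\le1$ its right side is negative. If $\Gamma^\star>0$, the limit statement follows. If $\Gamma^\star=0$, then
\eqref{eq:lower} is impossible for small $\delta$. Every sound learner then runs forever with positive probability
and has $\E[C]=\infty$, in agreement with $\cT=\infty$.

\paragraph{(iii) Soundness of FaceTS.}
If $\theta\notin C_n$ for some $n$, then one of the $K-1$ martingales $e^{-\Lambda_n(\lambda)}$, $\lambda\ne\theta$,
exceeds $(K-1)/\delta$. By Ville's inequality this has probability at most $\delta$. On all other paths that stop,
$\Reg_\theta(\hat x)\le R(C_\tau)=\widehat R\le\varepsilon$.

\paragraph{(iii) Cost of FaceTS.}
If $\cT=0$, then $C_0=\Theta$ is a face and $C=0$. So let $0<\cT<\infty$ and $\ell\ge4$. By (i), $[\theta]$ is a face
and $\Theta$ is not. Put $d=\min_{\lambda\notin[\theta]}D_u(\lambda)>0$. The design used after the pilot,
$w=(1-1/\ell)\tilde w+u/\ell$, satisfies $\Phi(D_w)\ge\Phi(D_u)/\ell\ge d/\ell$.

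If $\Phi(\Lambda_n)>\beta$, then every world outside some face is missing from $C_n$, so $C_n$ is a face and
$\tau\le n$. For $n_0\le n<\tau$ we have $I_n\ge(n-n_0)D_w$, so~\eqref{eq:sandwich} gives
\[
(1-\eta)(n-n_0)\Phi(D_w)\le\beta+G_\eta .
\]
Thus $\tau$ is almost surely finite. Taking $n=\tau-1$ yields the following bound, which is trivial if $\tau\le n_0$:
\begin{equation}\label{eq:path}
Q_\tau\le(n_0+1)\bar c+r\,\frac{\beta+G_\eta}{1-\eta},\qquad\text{where }
r=\frac{k_w}{\Phi(D_w)}\le\frac{\bar c\,\ell}{d}.
\end{equation}

If $\tilde\theta\sim\theta$, then $\tilde w$ attains~\eqref{eq:rate}, so $\Phi(D_w)\ge(1-1/\ell)k_{\tilde w}/\cT$.
Since $k_w\le(1-1/\ell)k_{\tilde w}+\bar c/\ell$, we get $r\le\cT\big(1+\bar c/((\ell-1)c_0)\big)$.
If $\tilde\theta\not\sim\theta$, then $I_{n_0}(\tilde\theta)=n_0D_u(\tilde\theta)\ge d\sqrt\ell$ while
$\Lambda_{n_0}(\tilde\theta)\le0$, so~\eqref{eq:envelope} forces $G_{1/2}\ge d\sqrt\ell/2$.
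Use~\eqref{eq:path} with $\eta=\ell^{-1/2}$ in the first case, and with $1/2$ in place of $\eta$ in the second. Almost
surely,
\[
Q_\tau\le(n_0+1)\bar c
+\cT\Big(1+\frac{\bar c}{(\ell-1)c_0}\Big)\frac{\beta+G_\eta}{1-\eta}
+\frac{2\bar c\,\ell}{d}\,(\beta+G_{1/2})\,\one\{G_{1/2}\ge d\sqrt\ell/2\}.
\]
The first term is $O(\sqrt\ell)$, because $n_0\le\sqrt\ell+|\cE|$. The second has mean $\cT\ell+O(\sqrt\ell)$, because
$\beta=\ell+\log(K-1)$ and $\E[G_\eta]\le g\sqrt\ell$. The third has mean $O(\ell^2e^{-p_{\min}d\sqrt\ell/4})=o(1)$ by
the tail bound of Lemma~\ref{lem:envelope}. Hence $\E[C]=\E[Q_\tau]\le\cT\ell+O(\sqrt\ell)$. \qed

\subsection{Proof of Proposition~\ref{prop:tail} (probability of a cheap stop)}\label{app:tail}

We follow Wang's split into two events and use the maximal Azuma--Hoeffding inequality
\citep{hoeffding1963,azuma1967}: a martingale with $M_0=0$ and increments in $[-b,b]$ satisfies
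$\Prb\{\max_{n\le m}M_n\ge x\}\le\exp(-x^2/(2mb^2))$ for $x>0$.

\begin{proof}
Move all of the learner's randomness into $\xi$. Each $w_i$ is then a point mass, and
$Q_\tau=\sum_{i\le\tau}\bar k_\theta(e_i)$. On $\{Q_\tau\le t\ell\}$ we have $\tau\le m=\lfloor t\ell/c_0\rfloor+1$
and, by~\eqref{eq:budget}, $\Phi(I_\tau)\le(1-\rho)\ell$. So on this event either
$\Phi(\Lambda_\tau)\le(1-\rho/2)\ell$, or one of the $K$ martingales $\Lambda_n(\lambda)-I_n(\lambda)$ exceeds
$\rho\ell/2$ by time $m$. The first alternative has probability at most $Ke^{-\rho\ell/2}$ by~\eqref{eq:sound} and
Markov's inequality. The second has probability at most $K\exp(-\rho^2\ell^2/(32a_0^2m))$, since the increments lie in
$[-2a_0,2a_0]$.
\end{proof}

\end{document}
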